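# Predicting the Training Time of Quantized Federated Edge Learning Takes Θ(d/log d) Bits on Whitened Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** To choose a quantization level in federated edge learning (FEEL), the edge server needs a prediction of the training time. Liu et al. obtain one by fitting a formula to short pre-training runs. This paper determines how cheap such a prediction can be. We consider a fixed number $K\ge3$ of devices with full-batch gradients and well-conditioned quadratic losses in dimension $d$, whose average Hessian is the identity. Without quantization, $O(1)$ uplink bits suffice to predict the loss curve. With stochastic quantization and any sufficiently small target gap, every interactive protocol needs $\Omega(d/\log d)$ bits in the worst case to predict the training time within any fixed factor. The same holds for choosing a quantization level within a fixed factor of optimal. On this class the bound is tight once a small additive slack is allowed. Consequently, for a fixed small target gap, pre-training at levels up to $q$ must last an $\Omega(1/\log^2 d)$ fraction of a full run at level $q$, whatever is fitted to it. We also construct tasks on which finer quantization slows training by an arbitrarily large factor.

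## I. Introduction

In FEEL, edge devices train a shared model by uploading gradients over a wireless link. Coarse quantization shortens each upload but adds noise, so the total training time depends on the quantization level $q$ through both the per-round latency and the number of rounds. The latency can be computed from the channel statistics and processor speeds. The number of rounds depends on data that the server does not have.

Liu et al. [1] address this with a joint data-and-model-driven fitting method. They prove a convergence bound in terms of $\alpha=1+\sqrt d/(qK)$ and postulate that the true optimality gap after $N$ rounds has the similar form

$$\frac{\alpha A+D}{N+\alpha B+C}.\tag{1}$$

They fit the constants to short runs at two levels, and then optimize $q$ and the bandwidth allocation. They also observe experimentally that the effect of quantization depends strongly on the sparsity of the gradients, and leave this dependence open.

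The method is attractive when pre-training is much cheaper than training. We therefore ask: **how many uplink bits are needed to predict the training time, or to choose a good quantization level, by any method at all?**

### A. Related work

The closest work falls into three groups.

*1) Estimating the number of rounds:* Unknown constants of a convergence bound are estimated from trial runs in [1], [2]. The variance of the quantizer of [3] is known to depend on the $\ell_1$ norm of its input; see, e.g., [4]. These works do not ask for the minimum cost of the estimation.

*2) Communication lower bounds:* The bounds in [5]–[7] concern solving an optimization problem, whereas our output is one number of constant accuracy. The natural source of hardness for such outputs is the vector-in-subspace problem. Klartag and Regev [8] proved an $\Omega(d^{1/3})$ bound for it, and Wang [9] recently determined its complexity to be $\Theta(\sqrt d)$. Embedding that problem in dimension $d$ therefore cannot give more than $\sqrt d$. The subspace sketch bounds of [10] concern $\ell_1$ norms of matrix–vector products, but allow only a single message from the holder of the matrix.

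*3) Weak correlations and nonsmooth functionals:* A $b$-bit protocol cannot resolve correlations much smaller than $b^{-1/2}$ [11], [12]. Related higher-order estimates appear in [9], [13]. We need a version at all orders, and derive it from Beckner's inequality [14]. Our use of two priors that agree at low frequencies, and of a deconvolution estimator, follows work on estimation in Gaussian noise [15]–[17].

To our knowledge, no lower bound beyond order $\sqrt d$ was available for predicting the training time to constant accuracy.

### B. Our contribution

All results concern the whitened quadratic tasks of Section II, levels $2\le q\le\sqrt d$, and sufficiently small target gaps.

- **Training time analysis:** We find the leading term of the number of rounds, with an error that is uniform in $d$ and $q$ (Theorem 1). It depends on the histogram of the entries of the local gradients at the optimum. We then construct tasks on which it is far from monotone in $q$ (Proposition 1).
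- **A lower bound for every predictor:** Predicting the training time, or choosing the level, within any fixed factor takes $\Omega(d/\log d)$ bits (Theorem 3). The core is a two-party lower bound for testing approximate sparsity in a basis known to the other party (Theorem 2).
- **A matching algorithm:** With $O(d/\log d)$ bits, the server can predict the training time at all levels at once, up to a small additive slack (Theorem 4). The lower bound holds with such a slack too.

The procedure of [1] uploads at least $d$ bits in every pre-training round. On our class, its total cost can thus be reduced to order $d/\log d$, and no further.

### C. Organization and notations

*Organization:* Section II gives the model. Section III analyzes the training time, and Section IV determines the cost of predicting it. Section V concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\{x\}$ is the fractional part of $x$, and $*$ is convolution. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on parameters declared fixed, but never on $d$, $q$, the target gap $\epsilon$, or the task. The symbol $o(1)$ refers to growing dimension.

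## II. System Model

### A. Federated learning

Fix $K\ge3$ and $0<\mu<1<L$, and let $\kappa=L/\mu$. Device $k$ holds the loss

$$F_k(\mathbf w)=\tfrac12\mathbf w^T\mathbf A_k\mathbf w+\mathbf g_k^T\mathbf w,\qquad \mathbf w\in\mathbb R^d .$$

Let $F=\frac1K\sum_kF_k$ and $\mathbf g=\frac1K\sum_k\mathbf g_k$. A *task* is a collection of losses satisfying the following assumption.

**Assumption 1** (Whitened quadratic losses). For all $k$, $\mu\mathbf I\preceq\mathbf A_k\preceq L\mathbf I$ and $\|\mathbf g_k\|\le4$. Moreover, $\frac1K\sum_k\mathbf A_k=\mathbf I$ and $\|\mathbf g\|\ge1/2$.

The minimizer is $\mathbf w_*=-\mathbf g$, and the local gradients there are

$$\mathbf z_k=\nabla F_k(\mathbf w_*)=\mathbf g_k-\mathbf A_k\mathbf g,\qquad\|\mathbf z_k\|\le\ell_0:=4+4L .$$

Training starts at $\mathbf w^{(0)}=\mathbf 0$ and uses the update and learning rate of [1], with full-batch gradients:

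$$\mathbf w^{(n)}=\mathbf w^{(n-1)}-\frac{\eta_n}{K}\sum_{k=1}^K\mathcal Q\big(\nabla F_k(\mathbf w^{(n-1)})\big),\qquad \eta_n=\frac{2}{\mu t_n},\qquad t_n=n+2\alpha\kappa-1 .$$

These tasks satisfy the smoothness, strong convexity and gradient assumptions of [1]. Our lower bounds therefore apply to the larger class considered there.

### B. Stochastic quantization

The level $q$ is an integer with $2\le q\le\bar q:=\lfloor\sqrt d\rfloor$, as in [1]. Write $\rho=q/\sqrt d$, so that

$$\alpha=\alpha_q=1+\frac1{K\rho}\le\frac2\rho .$$

The quantizer $\mathcal Q$ rounds each $qz_i/\|\mathbf z\|$ to a neighboring integer, independently and without bias, and multiplies the result by $\|\mathbf z\|/q$.

The variance of one rounding is $\psi(x)=\{x\}(1-\{x\})$. This function is even and $1$-Lipschitz, and $\psi(x)\le|x|$. Define

$$\Psi_\rho(x,\ell)=\frac{\ell^2}{\rho}\,\psi\Big(\frac{\rho x}{\ell}\Big),\qquad V_q(\mathbf z)=\frac1d\sum_{i=1}^d\Psi_\rho\big(\sqrt d\,z_i,\|\mathbf z\|\big),$$

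with $\Psi_\rho(x,0)=0$. Then $\mathbb E\|\mathcal Q(\mathbf z)-\mathbf z\|^2=V_q(\mathbf z)/\rho$.

We have $0\le\Psi_\rho(x,\ell)\le\ell|x|$. Differentiation shows that $\Psi_\rho$ is $\ell$-Lipschitz in $x$ and $3|x|$-Lipschitz in $\ell$. Hence

$$V_q(\mathbf z)\le\|\mathbf z\|^2,\qquad |V_q(\mathbf z)-V_q(\mathbf z')|\le(\|\mathbf z\|+3\|\mathbf z'\|)\,\|\mathbf z-\mathbf z'\|.\tag{2}$$

### C. Transmission model

Let $N_\epsilon(q)$ be the first $n$ with $\mathbb E F(\mathbf w^{(n)})-F(\mathbf w_*)\le\epsilon$. The training time is $T(q)=N_\epsilon(q)T_d(q)$, where

$$T_d(q)=\min_{\sum_k b_k=B_0}\ \max_k\Big(T_k^{\rm comp}+\frac{(1+\log_2(1+q))\,d}{R_k(b_k)}\Big)$$

is the per-round latency under the optimal bandwidth allocation of [1]. Here $T_k^{\rm comp}$ is the computation time of device $k$, and $R_k(b_k)$ is its rate on bandwidth $b_k$. The server knows $T_d$. We use only that $T_d(q)$ is nondecreasing and $T_d(q)/q$ is nonincreasing.

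Before training, the server may run any interactive protocol with the devices. Downlink messages, local computation and shared randomness are free. The *cost* is the worst-case total number of uplink bits. Protocols are measurable and defined on all inputs, but need to be correct only on tasks.

## III. Training Time Analysis

### A. Minimum number of communication rounds

Define

$$\bar V_q=\frac1K\sum_{k=1}^KV_q(\mathbf z_k),\qquad X(q)=\frac{2(\alpha-1)}{\mu(4-\mu)}\,\bar V_q.\tag{3}$$

**Theorem 1.** For every task and level,

$$\mathbb EF(\mathbf w^{(n)})-F(\mathbf w_*)=\frac{X(q)}{t_n}+O\big((\alpha/t_n)^{3/2}\big).\tag{4}$$

For every $\theta>0$ there is $\epsilon_0>0$, independent of $d$, $q$ and the task, such that

$$\big|N_\epsilon(q)-X(q)/\epsilon\big|\le\theta\alpha/\epsilon\qquad\text{for all }\epsilon\le\epsilon_0 .$$

*Proof:* See Appendix A.

**Remark 1** (Impact of sparsity). The leading constant is the one expected from classical stochastic approximation. What we need is the uniformity of the error. If $q|z_i|\le\|\mathbf z\|$ for all $i$, then

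$$V_q(\mathbf z)=\|\mathbf z\|\,\|\mathbf z\|_1/\sqrt d-\rho\|\mathbf z\|^2 .$$

At coarse levels, the number of rounds is thus governed by the $\ell_1$ norms of the local gradients at the optimum.

**Remark 2** (Unquantized training). Without quantization, the gap equals $\frac12\|\mathbf g\|^2\prod_{j\le n}(1-\eta_j)^2$. The only unknown is $\|\mathbf g\|^2$. It can be estimated to any fixed relative accuracy from $O(1)$ shared Gaussian projections of the $\mathbf g_k$, each clipped and rounded to $O(1)$ bits.

### B. Tasks with hidden sparsity

Let $\mathbf v\in\mathbb R^{2m-1}$, and let $\mathbf U\in\mathbb R^{m\times(2m-1)}$ have orthonormal rows. We call $(\mathbf v,\mathbf U)$ *$(s,\delta)$-flat* if $\|\mathbf v-\mathbf U^T\mathbf f\|\le\delta$ for some unit vector $\mathbf f\in\mathbb R^m$ with exactly $\lfloor sm\rfloor$ nonzero entries, all of equal magnitude.

To turn such a pair into a task, fix an integer $r\ge1$ and take $m=\lfloor d/(r+2)\rfloor$. Split the coordinates into a first block of size $2m-1$, a second block of size $rm$, and a remainder. Let $\mathbf P:\mathbb R^m\to\mathbb R^{rm}$ be the isometry that repeats each entry $r$ times and divides by $\sqrt r$. Put

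$$\mathbf E=\begin{pmatrix}\mathbf 0&(\mathbf{PU})^T&\mathbf 0\\ \mathbf{PU}&\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf 0\end{pmatrix},\qquad\gamma=\min\{1-\mu,\,L-1\},$$

and define

$$\begin{aligned}&\mathbf A_1=\mathbf I+\gamma\mathbf E,\qquad\mathbf A_2=\mathbf I-\gamma\mathbf E,\qquad\mathbf g_1=\mathbf g_2=\mathbf 0,\\ &\mathbf A_k=\mathbf I,\qquad\mathbf g_k=-\tfrac{K}{K-2}(\mathbf v,\mathbf 0,\mathbf 0)\qquad(k\ge3).\end{aligned}\tag{5}$$

The losses of devices 1 and 2 depend only on $\mathbf U$, and the other losses depend only on $\mathbf v$.

**Proposition 1.** Let $c_0=4\gamma^2/(K^2\mu(4-\mu))$ and $s(a)=a^2\gamma^2/(1+\gamma^2)$. For every $\iota>0$ there are $r$ and $\delta,\epsilon_0>0$ such that the following holds for each fixed $a\in(0,1]$ and all large $d$. If $(\mathbf v,\mathbf U)$ is $(s(a),\delta)$-flat, then (5) is a task, and

$$\big|\epsilon\rho N_\epsilon(q)-c_0\Psi_\rho(1,a)\big|\le\iota\qquad\text{for all levels }q\text{ and all }\epsilon\le\epsilon_0.\tag{6}$$

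*Proof:* Take $\delta\le1/3$. Since $\|\mathbf E\|=1$ and $\big|\|\mathbf v\|-1\big|\le\delta$, Assumption 1 holds. The gradients at the optimum are

$$\mathbf z_{1,2}=(\mathbf v,\pm\gamma\mathbf{PUv},\mathbf 0),\qquad\mathbf z_k=-\tfrac2{K-2}(\mathbf v,\mathbf 0,\mathbf 0)\quad(k\ge3).$$

By (2), replacing $\mathbf v$ with $\mathbf U^T\mathbf f$ changes $\bar V_q$ by $O(\delta)$. We make this replacement.

Since $\Psi_\rho(x,\ell)\le\ell|x|$, the first block contributes at most $4\sqrt{2m/d}=O(r^{-1/2})$ to each $V_q(\mathbf z_k)$.

For $k=1,2$, the vector $\mathbf z_k$ has norm $\ell=\sqrt{1+\gamma^2}$. Its second block has $S=r\lfloor s(a)m\rfloor$ nonzero entries, of magnitude $\gamma/\sqrt S$. This block contributes exactly $\gamma^2\Psi_\rho(1,a')$, where

$$a'=(\ell/\gamma)\sqrt{S/d}=a\sqrt{r/(r+2)}+o(1).$$

As $\Psi_\rho(1,\cdot)$ is $3$-Lipschitz,

$$\bar V_q=\frac{2\gamma^2}{K}\Psi_\rho(1,a)+O(\delta+r^{-1/2})+o(1),$$

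uniformly in $q$ and with an absolute implied constant. Now apply Theorem 1, using $\rho(\alpha-1)=1/K$ and $\rho\alpha\le2$. ∎

The profile in (6) is explicit:

$$\Psi_\rho(1,a)=\begin{cases}a-\rho,&0<\rho\le a,\\ (\rho-a)(2a-\rho)/\rho,&a\le\rho\le2a.\end{cases}$$

It is at most $a$ for every $\rho$. We will also use

$$\Psi_\rho(1,0.8)\ge\tfrac1{20}\ \text{ for }\rho\le0.7,\qquad\Psi_\rho(1,0.6)\ge\tfrac1{20}\ \text{ for }0.7\le\rho\le1.\tag{7}$$

**Remark 3** (Finer quantization can be much slower). Take $a=0.6$. At $\rho\approx0.3$, $0.6$ and $0.8$, the values of $\epsilon N_\epsilon$ are $c_0$, $0$ and $c_0/8$, up to $O(\iota)$. At the middle level, almost all gradient entries lie close to the quantization grid. The number of rounds implied by (1) is monotone in $q$, so no choice of its constants is accurate within a fixed factor on all tasks. This rules out one formula. The next section treats all prediction methods.

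## IV. Prediction Cost Minimization

### A. Problem formulation

Fix a factor $\lambda\ge1$ and a slack $\theta>0$. A prediction $\hat N$ of $N_\epsilon(q)$ is *$(\lambda,\theta)$-accurate* if

$$\hat N\le\lambda N_\epsilon(q)+\theta\alpha_q/\epsilon\qquad\text{and}\qquad N_\epsilon(q)\le\lambda\hat N+\theta\alpha_q/\epsilon .$$

Since $T_d$ is known, this is also a prediction of $T(q)$. A level $\hat q$ is *$(\lambda,\theta)$-optimal* if

$$T(\hat q)\le\lambda T(q)+\theta\alpha_qT_d(q)/\epsilon\qquad\text{for every level }q .$$

The convergence bound of [1] guarantees $O(\alpha_q/\epsilon)$ rounds, so the slack is a small fixed fraction of that guarantee. Allowing it only strengthens a lower bound.

We seek the minimum cost of two problems, each to be solved with probability at least $2/3$ on every task:

- **(P1)** Given $q$ and $\epsilon$, output a $(\lambda,\theta)$-accurate prediction.
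- **(P2)** Given $\epsilon$, output a $(\lambda,\theta)$-optimal level.

### B. Lower bound

We first show that the sparsity in (5) is expensive to discover.

**Theorem 2.** Fix distinct $s_0,s_1\in(0,1]$ and $\delta>0$. One party holds $\mathbf v$ and another holds $\mathbf U$. Suppose that, for $j=0,1$, a randomized interactive protocol outputs $j$ with probability at least $2/3$ whenever $(\mathbf v,\mathbf U)$ is $(s_j,\delta)$-flat. Then it exchanges $\Omega(m/\log m)$ bits.

*Proof:* See Appendix B.

**Theorem 3.** For every $\lambda\ge1$ there are $\theta,\epsilon_0,c>0$ such that, for all large $d$ and all $\epsilon\le\epsilon_0$, Problem (P2) costs at least $cd/\log d$ bits. So does Problem (P1), at every level $q$.

*Proof:* Choose $\iota>0$ small in terms of $\lambda$ and $c_0$. Set $\theta=\iota$, and take $r,\delta,\epsilon_0$ from Proposition 1.

On the task (5), the holder of $\mathbf U$ can play devices 1 and 2, and the holder of $\mathbf v$ can play the others. By exchanging the uplink bits, both can simulate the server. Since $m=\Theta(d)$, Theorem 2 gives the result once we show that the output distinguishes two values of $a$.

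*Problem (P1).* Take $a_0=\iota$. Take $a_1=0.8$ if $\rho\le0.7$, and $a_1=0.6$ otherwise. By (6), (7) and $\rho\alpha\le2$, an accurate prediction satisfies

$$\epsilon\rho\hat N\le\lambda(c_0+1)\iota+2\iota\ \text{ if }a=a_0,\qquad\epsilon\rho\hat N\ge\frac{c_0/20-3\iota}{\lambda}\ \text{ if }a=a_1 .$$

These ranges are disjoint for small $\iota$.

*Problem (P2).* Let $a\in\{0.6,0.8\}$. At the level $q=\lfloor a\sqrt d\rfloor$ we have $\Psi_\rho(1,a)\le d^{-1/2}$ and $\rho\ge1/2$. Hence $\epsilon N_\epsilon(q)\le4\iota$ for large $d$, and $\alpha_q\le4$. A $(\lambda,\theta)$-optimal level $\hat q=\hat\rho\sqrt d$ therefore has

$$T(\hat q)\le4(\lambda+1)\iota\,T_d(\bar q)/\epsilon .$$

Since $T_d(q)/q$ is nonincreasing, $T_d(\hat q)\ge\hat\rho\,T_d(\bar q)$. It follows that $\epsilon\hat\rho N_\epsilon(\hat q)\le4(\lambda+1)\iota$. For small $\iota$, (6) then gives $\Psi_{\hat\rho}(1,a)<1/20$. By (7), $\hat\rho>0.7$ if $a=0.8$, and $\hat\rho<0.7$ if $a=0.6$. ∎

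The theorem limits the length of pre-training as well as its bit count.

**Corollary 1.** Take the parameters of Theorem 3. Suppose that in each of $\tilde N$ rounds the server adaptively chooses a model and a level at most $q$. Each device returns its quantized gradient and its local loss, with the norm and the loss represented by $O(\log d)$ bits. If the server solves (P1) or (P2) from these data with probability at least $3/4$ on every task, then

$$\tilde N=\Omega\Big(\frac{\sqrt d}{q\log^2d}\Big).$$

*Proof:* The expected number of nonzero entries of $\mathcal Q(\mathbf z)$ is at most $q\|\mathbf z\|_1/\|\mathbf z\|\le q\sqrt d$. Each can be described by $O(\log d)$ bits. The data can thus be uploaded with $O(\tilde Nq\sqrt d\log d)$ bits in expectation. Stopping at twelve times this bound loses probability at most $1/12$, so Theorem 3 applies. ∎

**Remark 4** (Pre-training versus training). A complete run at level $q$ takes $O(\sqrt d/(q\epsilon))$ rounds. For fixed $\epsilon\le\epsilon_0$, a reliable fit therefore needs an $\Omega(1/\log^2d)$ fraction of a complete run. The hard tasks can have $\kappa$ arbitrarily close to $1$.

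### C. A matching prediction algorithm

Device $k$ could compute $\mathbf z_k$ if it knew $\mathbf g$. The algorithm gives it only a copy of $\mathbf g$ in Gaussian noise, at a signal-to-noise ratio of order $1/\log d$. This reveals little about any one entry of $\mathbf z_k$, but it suffices to estimate the histogram of the entries.

Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and a cutoff $\xi_0>0$. Let $G_\sigma$ be the function whose Fourier transform is $\chi(\xi/\xi_0)e^{\sigma^2\xi^2/2}$.

> **Algorithm 1** (Prediction by deconvolution). Set $\sigma^2=(\ln d)/(8\xi_0^2)$.
>
> 1. Each device $k$ conveys a sample of $\mathcal N\big(\mathbf g_k,\frac{\sigma^2}{L^2d}\mathbf I\big)$ by rejection sampling. The server broadcasts the average $\tilde{\mathbf g}$.
> 2. Device $k$ forms $\sqrt d(\mathbf g_k-\mathbf A_k\tilde{\mathbf g})$ and adds Gaussian noise of covariance $\sigma^2\big(\mathbf I-\mathbf A_k^2/(KL^2)\big)$. Call the result $\mathbf y_k$.
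> 3. Steps 1 and 2 are repeated to give an independent copy $\mathbf y_k'$. Device $k$ sets $\hat\ell_k^2=\|\mathbf y'_k\|^2/d-\sigma^2$, clipped to $[0,\ell_0^2]$.
> 4. For every level $q$, device $k$ computes $\frac1d\sum_i\big(\Psi_\rho(\cdot,\hat\ell_k)*G_\sigma\big)(y_{k,i})$. It uploads this value, clipped to $[0,\ell_0^2]$ and rounded to precision $1/\xi_0$.
> 5. The server substitutes these values for $V_q(\mathbf z_k)$ in (3), obtaining $\hat X(q)$. It outputs $\hat N(q)=\hat X(q)/\epsilon$ and the level $\hat q$ that minimizes $\big(\hat N(q)+\frac{\theta\alpha_q}{2\epsilon}\big)T_d(q)$.

**Theorem 4.** For every fixed $\theta>0$ there are $\xi_0,\epsilon_0>0$ such that Algorithm 1 costs $O(d/\log d)$ bits and has the following property. For every task and every $\epsilon\le\epsilon_0$, with probability $1-o(1)$, all predictions $\hat N(q)$ are $(1,\theta)$-accurate and $\hat q$ is $(1,\theta)$-optimal.

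*Proof:* See Appendix D.

Theorems 3 and 4 show that (P1) and (P2) both cost $\Theta(d/\log d)$ bits. This holds for every fixed $\lambda$, every sufficiently small fixed $\theta$, and every $\epsilon$ below a threshold that does not depend on $d$.

## V. Conclusion

On whitened quadratic tasks, stochastic quantization raises the cost of predicting the training time from $O(1)$ to $\Theta(d/\log d)$ uplink bits, and choosing the quantization level is equally costly. The reason is that the quantization noise depends on the sparsity of gradients that no single device can compute.

The lower bound is a worst-case statement for large $d$, and it does not conflict with the good fits reported in [1] on particular datasets. The matching upper bound is proved only under Assumption 1, and its rejection sampler takes exponential time. Two questions remain open: whether an efficient encoder attains the same cost, and what the exact cost is when the average Hessian is unknown.

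## Appendix A: Proof of Theorem 1

Let $\beta=2/\mu>2$. Then $\eta_n=\beta/t_n\le1/(\alpha L)<1$ for $n\ge1$, and $\alpha\le t_0=O(\alpha)$. Define

$$e_n=\mathbb E\|\mathbf w^{(n)}-\mathbf w_*\|^2,\qquad V^{(n)}=\frac1K\sum_k\mathbb E\,V_q\big(\nabla F_k(\mathbf w^{(n)})\big).$$

The expected gap is $e_n/2$. The quantizers are independent and unbiased, and $\nabla F(\mathbf w)=\mathbf w-\mathbf w_*$. Together with (2), this gives

$$e_n=(1-\eta_n)^2e_{n-1}+\eta_n^2(\alpha-1)V^{(n-1)},\qquad V^{(n)}=\bar V_q+O(\sqrt{e_n}+e_n).\tag{8}$$

In particular, $1+e_n\le(1+O(\alpha\eta_n^2))(1+e_{n-1})$. Since $\sum_n\alpha\eta_n^2\le\alpha\beta^2/t_0=O(1)$, both $e_n$ and $V^{(n)}$ are $O(1)$.

Put $u_n=t_ne_n$. Then

$$u_n=c_nu_{n-1}+\frac{\beta^2(\alpha-1)}{t_n}V^{(n-1)},\qquad c_n=\frac{(t_n-\beta)^2}{t_n(t_n-1)}=1-\frac{2\beta-1}{t_n}+O(t_n^{-2}),$$

and $0\le c_n\le1-2/t_n$. Induction gives $u_n=O(\alpha)$. Hence $V^{(n-1)}=\bar V_q+O(\sqrt{\alpha/t_n})$ by (8).

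Let $u_*=\beta^2(\alpha-1)\bar V_q/(2\beta-1)=2X(q)$. Subtracting $u_*$ and multiplying by $t_n$ yields

$$t_n|u_n-u_*|\le t_{n-1}|u_{n-1}-u_*|+O(\alpha^{3/2}t_n^{-1/2}).$$

Summation gives $t_n|u_n-u_*|=O(\alpha^2+\alpha^{3/2}t_n^{1/2})=O(\alpha^{3/2}t_n^{1/2})$, which is (4).

For the second claim, use (4) to choose a constant $M$ such that $|t_ne_n/2-X(q)|\le\theta\alpha/2$ whenever $t_n\ge M\alpha$. If $t_n<M\alpha$, then $n\le M\alpha$, and (8) gives

$$e_n\ge\tfrac14\Big(1-\frac1{\alpha L}\Big)^{2M\alpha}\ge\tfrac14(1-1/L)^{2M}.$$

For small $\epsilon$, the target is therefore not met while $t_n<M\alpha$. Consequently,

$$\frac{X(q)-\theta\alpha/2}{\epsilon}\le t_{N_\epsilon}\le\max\Big\{M\alpha,\ \frac{X(q)+\theta\alpha/2}{\epsilon}\Big\}+1 .$$

Since $t_n-n=O(\alpha)$, the claim follows for small $\epsilon_0$. ∎

## Appendix B: Proof of Theorem 2

We use the following lemma, which is proved in Appendix C.

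**Lemma 1.** Let $\mathbf Y,\mathbf Z$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $\mathbf X=\omega\mathbf Y+\mathbf Z$ for $\omega\in\mathbb R$. Let $\phi(\omega)$ be the probability that a deterministic $b$-bit protocol between the holders of $\mathbf X$ and $\mathbf Y$ outputs $1$. Then $\phi$ extends analytically to the strip $|\operatorname{Im}\omega|<1$, and

$$|\phi(x+\mathrm iy)|\le\exp\big((b+5m|x|)\,y^2\big)\qquad\text{for }|x|,|y|\le\tfrac12 .$$

### A. Two priors that differ only at high frequencies

For $j=0,1$, let $\nu_j^\circ$ put mass $s_j/2$ at each of $\pm s_j^{-1/2}$ and the remaining mass at $0$. Both laws have mean $0$ and variance $1$. Define

$$J(z)=\Big(\frac{\sin(z/8)}{z/8}\Big)^8,\qquad\Lambda(z)=\frac{\sin2z}{\pi z}\,J(z).$$

On the real line, $\Lambda$ is even, and both $\Lambda$ and $\Lambda'''$ are $O((1+|x|)^{-9})$. For $h\in(0,1]$, let

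$$\Delta(x)=\int h\Lambda\big(h(x-\zeta)\big)\,(\nu_1^\circ-\nu_0^\circ)(d\zeta).$$

Then $\int\Delta=0$. In the Taylor expansion of the integrand in $\zeta$, the terms of degree at most two integrate to zero. Hence $|\Delta(x)|=O(h^4(1+h|x|)^{-9})$, and

$$\int(1+x^2)\,|\Delta(x)|\,dx=O(h),\tag{9}$$

with constants that depend only on $s_0,s_1$.

Let $\Delta^+$ and $\Delta^-$ be the positive and negative parts of $\Delta$, regarded as measures. They have the same mass $w$. Define the probability laws

$$\nu_0=\frac{\nu_0^\circ+\Delta^+}{1+w},\qquad\nu_1=\frac{\nu_1^\circ+\Delta^-}{1+w}.$$

For every bounded measurable function $H$,

$$\int H\,d(\nu_1-\nu_0)=\frac1{1+w}\int\Big[H(\zeta)-\int H(\zeta+x/h)\Lambda(x)\,dx\Big](\nu_1^\circ-\nu_0^\circ)(d\zeta).\tag{10}$$

We can couple $\zeta\sim\nu_j$ with $\zeta^\circ\sim\nu_j^\circ$ so that they agree on the first mixture component and are independent on the second. By (9), $\mathbb E(\zeta-\zeta^\circ)^2=O(h)$.

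### B. The hard inputs

Under hypothesis $j$, draw the following independently:

- $\zeta_1,\dots,\zeta_m$ from $\nu_j$;
- $R_1,\dots,R_m$, each distributed as the norm of an $\mathcal N(\mathbf 0,\mathbf I_m/m)$ vector;
- a uniformly random matrix $\mathbf U$ with orthonormal rows $\mathbf u_1,\dots,\mathbf u_m$;
- $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf I_{2m-1})$.

For a constant $\tau>0$, set

$$\mathbf v=\frac1{\sqrt m}\Big(\sum_{i=1}^m\zeta_iR_i\mathbf u_i+\tau\mathbf n\Big).$$

Since $\mathbb E(R_i-1)^2=o(1)$, the coupling above gives

$$\mathbb E\big\|\mathbf v-\mathbf U^T\boldsymbol\zeta^\circ/\sqrt m\big\|^2\le O(h)+2\tau^2+o(1).$$

The nonzero entries of $\boldsymbol\zeta^\circ/\sqrt m$ have magnitude $(s_jm)^{-1/2}$, and their number is binomial with mean $s_jm$. The distance from this vector to the set of admissible $\mathbf f$ therefore tends to zero in probability.

By Markov's inequality, we can fix $h$ and $\tau$ so that $(\mathbf v,\mathbf U)$ is $(s_j,\delta)$-flat with probability at least $0.99$ for large $m$. For a correct protocol, the probabilities of output $1$ under the two hypotheses then differ by more than $0.3$.

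We show that this is impossible for large $m$ if the protocol exchanges

$$b\le\frac{h^2\tau^2m}{16\ln m}\tag{11}$$

bits.

### C. Changing one coordinate

Change the laws of $\zeta_1,\dots,\zeta_m$ from $\nu_0$ to $\nu_1$, one at a time. It suffices to show that each change moves the probability of output $1$ by $O(m^{-3/2})$.

Consider coordinate $i$. Condition on the randomness of the protocol, on $(\zeta_l,R_l,\mathbf u_l)$ for all $l\ne i$, and on the component of $\mathbf n$ in the span of these rows. The orthogonal complement of that span has dimension $m$. Within it, $\mathbf Y=\sqrt mR_i\mathbf u_i$ and the projection $\mathbf Z$ of $\mathbf n$ are independent standard Gaussian vectors. The projection of $\sqrt m\,\mathbf v/\tau$ is

$$\mathbf X=\frac{\zeta_i}{\tau\sqrt m}\,\mathbf Y+\mathbf Z .$$

Under the conditioning, $\mathbf v$ is a function of $\mathbf X$, and $\mathbf U$ is a function of $\mathbf Y$. Given also $\zeta_i=\zeta$, the probability of output $1$ is therefore $H(\zeta)=\phi(\zeta/(\tau\sqrt m))$, with $\phi$ as in Lemma 1.

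Fix $\zeta$ in the finite support of $\nu_0^\circ+\nu_1^\circ$, and put $\Phi(z)=H(\zeta+z/h)$. By (10), it remains to prove

$$\Phi(0)-\int\Phi(x)\Lambda(x)\,dx=O(m^{-3/2}),\tag{12}$$

uniformly in the conditioning.

### D. Proof of (12)

Consider the rectangle $|\operatorname{Re}z|\le m^{1/4}$, $0\le\operatorname{Im}z\le2\ln m$. There, the argument of $\phi$ has modulus $O(m^{-1/4})$. For large $m$, Lemma 1 and (11) give

$$|\Phi(z)|\le\exp\Big(\frac{(b+O(m^{3/4}))(\operatorname{Im}z)^2}{h^2\tau^2m}\Big)\le\exp\Big(\frac{(\operatorname{Im}z)^2}{8\ln m}\Big)\le e^{\operatorname{Im}z/4}.$$

Integrate

$$\mathcal G(z)=\Phi(z)J(z)\frac{e^{2\mathrm iz}}{\pi z}$$

around the rectangle, indenting the contour above the pole at $0$. Since $|J(z)|=O(e^{\operatorname{Im}z}|z|^{-8})$, we have

$$|\mathcal G(z)|=O\big(e^{-3\operatorname{Im}z/4}\,|z|^{-9}\big).$$

The top side contributes $O(m^{-3/2})$, and the vertical sides contribute $O(m^{-9/4})$. The residue at $0$ is $\Phi(0)/\pi$, so

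$$\mathrm{p.v.}\int_{-m^{1/4}}^{m^{1/4}}\mathcal G(x)\,dx=\mathrm i\,\Phi(0)+O(m^{-3/2}).$$

On the real line, $\operatorname{Im}\mathcal G=\Phi\Lambda$ and $0\le\Phi\le1$. The integral of $|\Lambda|$ over $|x|>m^{1/4}$ is $O(m^{-2})$. Taking imaginary parts proves (12).

The $m$ changes together move the probability of output $1$ by $O(m^{-1/2})$. This contradicts the gap of $0.3$. ∎

## Appendix C: Proof of Lemma 1

### A. An inequality for independent inputs

Beckner's sharp Hausdorff–Young inequality [14] states the following. If $1<p\le2$, $p'=p/(p-1)$ and $\hat f(\boldsymbol\xi)=\int_{\mathbb R^m}f(\mathbf x)e^{-2\pi\mathrm i\langle\mathbf x,\boldsymbol\xi\rangle}d\mathbf x$, then

$$\|\hat f\|_{p'}\le\big(p^{1/p}/p'^{\,1/p'}\big)^{m/2}\,\|f\|_p .$$

Let $0<|t|\le1$ and $p=1+t^2$, so that $p'=p/t^2$. Let $\Gamma=\mathcal N(\mathbf 0,\mathbf I/p)$. For independent standard Gaussian vectors $\mathbf X',\mathbf Y'$ and bounded complex functions $f_1,f_2$, we claim that

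$$\big|\mathbb E\,f_1(\mathbf X')f_2(\mathbf Y')e^{\mathrm it\langle\mathbf X',\mathbf Y'\rangle}\big|\le p^{-m/2}\,\|f_1\|_{L^p(\Gamma)}\|f_2\|_{L^p(\Gamma)}.\tag{13}$$

Indeed, the product of $f_j$ and the standard Gaussian density has Lebesgue $L^p$ norm $(2\pi)^{-m/2}(2\pi/p)^{m/(2p)}\|f_j\|_{L^p(\Gamma)}$. Apply Hölder's inequality in the second variable, rescale that variable by $t/(2\pi)$, and use Beckner's inequality. The resulting constant is the $m$-th power of

$$\Big(\frac{2\pi}{|t|}\Big)^{1/p'}\Big(\frac{p^{1/p}}{p'^{\,1/p'}}\Big)^{1/2}\frac1{2\pi}\Big(\frac{2\pi}p\Big)^{1/p}=p^{-1/2}.$$

### B. Continuation to complex $\omega$

The inputs on which the protocol outputs $1$ form a disjoint union $\mathcal R$ of at most $2^b$ product sets. We have

$$\phi(\omega)=(2\pi)^{-m}\int_{\mathcal R}\exp\Big(-\frac{\|\mathbf X\|^2}2+\omega\langle\mathbf X,\mathbf Y\rangle-\frac{1+\omega^2}2\|\mathbf Y\|^2\Big)\,d\mathbf X\,d\mathbf Y .$$

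For $\omega=x+\mathrm iy$, the integrand has modulus $\exp\big(-\frac12\|\mathbf X-x\mathbf Y\|^2-\frac{1-y^2}2\|\mathbf Y\|^2\big)$. Thus $\phi$ is analytic for $|y|<1$, and

$$\phi(x+\mathrm iy)=(1-y^2)^{-m/2}\ \bar{\mathbb E}\Big[1_{\mathcal R}\,e^{\mathrm iy\langle\mathbf X,\mathbf Y\rangle-\mathrm ixy\|\mathbf Y\|^2}\Big].\tag{14}$$

Under $\bar{\mathbb E}$, we have $\mathbf Y\sim\mathcal N(\mathbf 0,\mathbf I/(1-y^2))$ and $\mathbf X=x\mathbf Y+\mathbf Z$.

The case $y=0$ is trivial, so let $|x|\le1/2$ and $0<|y|\le1/2$. Condition on

$$\mathbf W=\sqrt{|x|}\,\big(\mathbf X+\operatorname{sgn}(x)\mathbf Y\big)+\mathbf Z',$$

where $\mathbf Z'$ is a further independent standard Gaussian vector. This cancels the cross term in the joint density. Given $\mathbf W$, the vectors $\mathbf X$ and $\mathbf Y$ are independent Gaussians with covariances $\mathbf I/a_1$ and $\mathbf I/a_2$, where

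$$a_1=1+|x|,\qquad a_2=1-y^2+x^2+|x| .$$

Center and rescale them to standard vectors $\mathbf X',\mathbf Y'$. The phase in (14) becomes $e^{\mathrm it\langle\mathbf X',\mathbf Y'\rangle}$ times a unimodular function of $\mathbf X'$ and a unimodular function of $\mathbf Y'$. Here $t=y/\sqrt{a_1a_2}$, and $t^2\le1/3$.

Apply (13) to each product set of $\mathcal R$. Their $\Gamma\otimes\Gamma$ measures sum to at most $1$. By concavity, the $1/p$-th powers of these measures sum to at most $2^{b(1-1/p)}$. Averaging over $\mathbf W$ gives

$$|\phi(x+\mathrm iy)|\le\big[(1-y^2)(1+t^2)\big]^{-m/2}\,2^{b(1-1/p)} .$$

Since $a_1a_2\ge1-y^2\ge3/4$, we have $1-1/p=y^2/(a_1a_2+y^2)\le y^2$. Moreover, $(1-y^2)(1+t^2)=1-u$, where

$$u=y^2\,\frac{a_1a_2-(1-y^2)}{a_1a_2}=y^2|x|\,\frac{1-y^2+(1+|x|)^2}{a_1a_2}\le\min\big\{\tfrac14,\ 5|x|y^2\big\}.$$

Therefore $(1-u)^{-m/2}\le e^{mu}\le e^{5m|x|y^2}$, and the lemma follows. ∎

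## Appendix D: Proof of Theorem 4

### A. Cost

Step 1 is a truncated form of communication by rejection sampling [18]. Let $P$ be the target Gaussian law, and let $Q$ be its centered version. Under $P$, the variable $\ln(dP/dQ)$ is Gaussian, its variance is twice its mean, and its mean is at most

$$D_0=8L^2d/\sigma^2=\Theta(d/\log d).$$

With $M=e^{2D_0}$, Chebyshev's inequality gives $P(dP/dQ>M)\le2/D_0=o(1)$.

The device scans a shared sequence of samples from $Q$ and accepts each with probability $\min\{1,(dP/dQ)/M\}$. It sends the index of the first accepted sample, or gives up after $\lceil dM\rceil$ trials. The accepted sample has law proportional to $\min\{P,MQ\}$, which is within total variation distance $o(1)$ of $P$. Each trial succeeds with probability $(1-o(1))/M$, so the device gives up with probability $o(1)$.

The index takes $O(D_0+\log d)=O(d/\log d)$ bits. Step 4 adds $O(\sqrt d)$ bits.

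### B. Accuracy

At a loss of $o(1)$ in probability, we may treat $\mathbf y_k$ and $\mathbf y'_k$ as independent $\mathcal N(\sqrt d\,\mathbf z_k,\sigma^2\mathbf I)$ vectors.

Before clipping, $\hat\ell_k^2$ has mean $\|\mathbf z_k\|^2$ and variance $O(\log^2d/d)$. Hence $\hat\ell_k-\|\mathbf z_k\|\to0$ in probability. Condition on $\hat\ell_k$, and write $\Psi=\Psi_\rho(\cdot,\hat\ell_k)$. This function is $\ell_0$-Lipschitz, and for every $q$,

$$\Big|\frac1d\sum_i\Psi(\sqrt d\,z_{k,i})-V_q(\mathbf z_k)\Big|\le3\ell_0\,\big|\hat\ell_k-\|\mathbf z_k\|\big| .$$

*Bias.* The convolution of $G_\sigma$ with the $\mathcal N(0,\sigma^2)$ density is $G_0$. Also, $\int G_0=1$ and $\int|x||G_0(x)|\,dx=O(1/\xi_0)$. Thus

$$\mathbb E\,(\Psi*G_\sigma)(y_{k,i})=(\Psi*G_0)(\sqrt d\,z_{k,i})=\Psi(\sqrt d\,z_{k,i})+O(1/\xi_0),$$

with an implied constant independent of $\xi_0$.

*Variance.* For fixed $\xi_0$, Fourier inversion gives

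$$\|G_\sigma\|_1=O\big(\|\hat G_\sigma\|_1+\|\hat G_\sigma''\|_1\big)=O(e^{\sigma^2\xi_0^2})=O(d^{1/8}).$$

The function $\Psi*G_\sigma$ is $\ell_0\|G_\sigma\|_1$-Lipschitz, and the $d$ terms in Step 4 are independent. Their average therefore has variance at most

$$\sigma^2\ell_0^2\|G_\sigma\|_1^2/d=O(d^{-3/4}\log d).$$

By Chebyshev's inequality and a union bound over at most $K\sqrt d$ pairs $(k,q)$, with probability $1-o(1)$ every uploaded value is within $O(1/\xi_0)$ of $V_q(\mathbf z_k)$.

Choose $\xi_0$ large, and apply Theorem 1 with $\theta/4$. Then

$$|\hat N(q)-N_\epsilon(q)|\le\frac{\theta\alpha_q}{2\epsilon}\qquad\text{for all }q .$$

All predictions are therefore $(1,\theta)$-accurate. Finally, for every $q$,

$$T(\hat q)\le\Big(\hat N(\hat q)+\frac{\theta\alpha_{\hat q}}{2\epsilon}\Big)T_d(\hat q)\le\Big(\hat N(q)+\frac{\theta\alpha_q}{2\epsilon}\Big)T_d(q)\le T(q)+\frac{\theta\alpha_qT_d(q)}{\epsilon},$$

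so $\hat q$ is $(1,\theta)$-optimal. ∎
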